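# Three Phases of Bayesian Learning in Multinomial Mixtures with a Growing Number of Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

The known learning coefficient of an overfitted multinomial mixture does not involve the number $M$ of trials in one observation. We ask how large $M$ can be, relative to the sample size $n$, before this coefficient stops describing learning. For any numbers of true and surplus components and any symmetric Dirichlet prior on the mixing ratio, we determine the mean free energy up to $O(1)$ and the mean generalization error up to $o(1/n)$. Both results are uniform for $M$ between twice the number of true components and an arbitrary power of $n$. Above an explicit critical number of trials $M_c(n)$ there is a third phase, which does not occur for fixed $M$. The posterior recovers the true partition of the sample if and only if $M/M_c\to\infty$. In that case each surplus component contributes at least twice as much to the generalization error as it does for fixed $M$.

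***Keywords***: multinomial mixtures, free energy, generalization error, number of trials, phase transition

## 1 Introduction

A multinomial mixture describes count vectors that come from several populations. In document clustering, one observation is a document of $M$ words from a vocabulary of size $L$, and the sample consists of $n$ documents. When the model has more components than the true distribution, it is singular, and its free energy and generalization error are governed by a real log canonical threshold (RLCT) [2].

T. Watanabe and S. Watanabe [1] found the RLCT when two components are fitted to one multinomial distribution. They showed that the Dirichlet hyperparameter $\alpha$ of the mixing ratio has the critical point $(L-1)/2$. Their formula is the same for every $M\ge2$. However, it is obtained by letting $n\to\infty$ with $M$ fixed, whereas documents are often long. For which pairs $(n,M)$ does it describe learning, and what replaces it elsewhere?

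In this paper we answer this question for any number of components, when $M$ is at least twice the number of true components and at most polynomial in $n$. For example, if $\alpha<(L-1)/2$, the fixed-$M$ learning curve holds for $M\ll n^{\alpha/(L-1)}$. For $M\gg n^{\alpha/(L-1)}$, the surplus mixing ratios drop from order $n^{-1/2}$ to order $n^{-1}$, and their contribution to the generalization error doubles. We also show that the generalization error is asymptotically an affine function of the expected number of occupied components, even on the phase boundaries.

Sections 2 and 3 fix the framework and the model, and Section 4 reviews previous studies. Section 5 states the main theorem, which is proved in Section 6. Section 7 describes the phase diagram, and Section 8 concludes.

## 2 Bayes estimation

Let $X^n=(X_1,\dots,X_n)$ be independent observations from a **true distribution** $q$ on a finite set, with entropy $S=-\sum_xq(x)\log q(x)$. For a model $p_w(x)=p(x|w)$ and a prior $\Pi$, the **marginal likelihood** and the **free energy** are
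$$Z_n=\int\prod_{i=1}^np_w(X_i)\,\Pi(dw),\qquad F_n=-\log Z_n .$$
We write $\langle\cdot\rangle_n$ for the posterior mean. The **predictive distribution** and the **generalization error** are
$$\hat p(x)=\langle p_w(x)\rangle_n,\qquad G_n=\sum_xq(x)\log\frac{q(x)}{\hat p(x)} .$$

For a fixed model, singular learning theory [2] gives
$$\mathbb E[F_n]=nS+\lambda\log n-(m-1)\log\log n+O(1),\tag{2.1}$$
where $\lambda$ is the **RLCT** and $m$ is its **multiplicity**. The remainder depends on the model, so (2.1) cannot be used when the model changes with $n$. Although $\mathbb E[G_n]=\mathbb E[F_{n+1}]-\mathbb E[F_n]-S$, an expansion of $\mathbb E[F_n]$ with a bounded remainder does not determine $\mathbb E[G_n]$. We therefore treat the two quantities separately.

## 3 Multinomial Mixtures

### 3.1 Multinomial Distribution

Let $L\ge2$ and $d=L-1$. Let $B$ be the simplex of probability vectors in $\mathbb R^L$, and let $D=\{x\in\mathbb Z_{\ge0}^L:\sum_\ell x_\ell=M\}$. The **multinomial distribution** with $M$ trials is
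$$f_b(x)=\frac{M!}{\prod_\ell x_\ell!}\prod_{\ell=1}^Lb_\ell^{x_\ell}\qquad(x\in D,\ b\in B).$$

### 3.2 Multinomial Mixtures

The model and the true distribution are
$$p_w=\sum_{h=1}^Ha_hf_{b_h},\qquad q=\sum_{j=1}^ra_j^*f_{b_j^*},$$
where $w=(a_h,b_h)_{h\le H}$ and the mixing ratios sum to one. We put $k=H-r$ and assume $k\ge1$. The following conditions hold throughout.

1. The $a_j^*$ are positive, and the $b_j^*$ are distinct interior points of $B$. They do not depend on $n$ or $M$.
2. Under $\Pi$, the vector $a$ is Dirichlet$(\alpha,\dots,\alpha)$ with $\alpha>0$. Independently of $a$, the $b_h$ are independent with a fixed density $\varphi$ that is positive and $C^1$ near each $b_j^*$. Every Dirichlet density is allowed.
3. $2r\le M\le n^T$, where $T>0$ is an arbitrary fixed number.

Let $Y_i\in\{1,\dots,H\}$ be the latent label of $X_i$ in the model. A component is **occupied** if it is the label of some observation, and $N_n$ denotes the number of occupied components.

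The symbols $\mathbb P$ and $\mathbb E$ refer to the following experiment: draw $X^n$ and its true labels from the true mixture, and then draw $(w,Y^n)$ from the posterior given $X^n$.

## 4 Previous Studies

Our starting point is the following result.

**Theorem 4.1 (two components, fixed number of trials [1]).** *Let $H=2$, $r=1$ and $M\ge2$, and let the prior density of $b$ be positive and bounded. Then*
$$\lambda=\frac d2+\min\Big(\frac\alpha2,\frac d4\Big).$$
*The multiplicity is $2$ if $\alpha=d/2$, and $1$ otherwise.*

The binomial case appears in Yamazaki [3], and Sato and Watanabe [4] treat Poisson mixtures with any number of components.

For a fixed, strongly identifiable kernel, Rousseau and Mengersen [5] showed that $\alpha=d/2$ separates two behaviors. Below it, the surplus mixing ratios vanish at nearly the rate $n^{-1/2}$. Above it, components merge. Ascolani [6] recently obtained the same near $n^{-1/2}$ rate, together with a lower bound on the marginal likelihood, for Dirichlet process location mixtures. Small mixing ratios need not leave components unoccupied: Alamichel et al. [7], extending Miller and Harrison [8], showed that $N_n$ is inconsistent in overfitted Dirichlet mixtures. All these results keep the kernel fixed.

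Wei and Nguyen [9] studied the effect of the number of trials. They bounded the total variation distance from below by a parameter distance in which the component parameters are scaled by $\sqrt M$. Their setting is $H=r$, so there are no surplus components.

We use several earlier ideas. Lemma 6.2 is a version, uniform in $M$ and with an additional tail term, of the inverse inequalities of Chen [10] and Gassiat and van Handel [11]. That $2r$ trials determine an $r$-component mixture is known from Vandermeulen and Scott [12]. The square-root argument in Lemma 6.4 is Walker's [13]. Partial integration is the basis of S. Watanabe's equations of states [14]. We apply it at finite $n$, without a resolution of singularities. The qualitative fact that a prior which is diffuse relative to the kernel favors fewer components is familiar from Richardson and Green [15] and its discussion.

## 5 Main Theorem

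Put $\kappa=\min(\alpha/2,\,d/4)$, and define the **critical number of trials** by
$$M_c=\begin{cases}n^{\alpha/d}&(\alpha<d/2),\\ n^{1/2}(\log n)^{2/d}&(\alpha=d/2),\\ n^{2\alpha/d-1/2}&(\alpha>d/2).\end{cases}$$

**Theorem 5.1 (Main Theorem).** *Under the conditions of Section 3.2, the following hold as $n\to\infty$.*

**(1)** *Uniformly in $M$,*
$$\mathbb E[F_n]=nS+\frac{rL-1}2\log n+\frac{rd}2\log M+k\alpha\log n-k\log\Big(1+\Big(\frac{M_c}M\Big)^{d/2}\Big)+O(1).$$

**(2)** *Uniformly in $M$,*
$$n\,\mathbb E[G_n]=\frac{rL-1}2+\alpha\,\mathbb E[H-N_n]+\kappa\,\mathbb E[N_n-r]+o(1).$$

**(3)** *For any sequence $M=M(n)$,*
$$\mathbb P(N_n=r)\to1\iff \frac M{M_c}\to\infty,\qquad \mathbb P(N_n=H)\to1\iff \frac M{M_c}\to0 .$$
*The labels $Y^n$ induce the true partition of the sample with probability tending to one if and only if $M/M_c\to\infty$.*

**(4)** *If $M/M_c\to\infty$, the $k$ smallest mixing ratios have exact order $n^{-1}$ in probability. If $M/M_c\to0$, they have exact order $n^{-1/2}$ for $\alpha<d/2$, and exact order $1$ for $\alpha>d/2$.*

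Here "exact order $c_n$" means that the ratio to $c_n$ and its reciprocal are both bounded in probability. Parts (2) and (3) give
$$n\,\mathbb E[G_n]\longrightarrow\frac{rL-1}2+\begin{cases}k\kappa&(M/M_c\to0),\\ k\alpha&(M/M_c\to\infty).\end{cases}\tag{5.1}$$
For fixed $M$, $H=2$ and $r=1$, part (1) is (2.1) with the constants of Theorem 4.1.

## 6 Proof of the Main Theorem

Throughout, $n$ is large. The positive constants $c,C$ may change from line to line and never depend on $n$ or $M$. The symbols $O$, $o$ and $\asymp$ are uniform in $M$. Put $\varepsilon=n^{-1/2}$ and
$$\Psi_0=n^{-\alpha},\qquad\Psi_1=n^{-\alpha}(M_c/M)^{d/2},\qquad\Psi=\Psi_0+\Psi_1,\qquad V=\varepsilon^{rL-1}M^{-rd/2}\Psi^k .$$
Thus $\Psi_1=M^{-d/2}n^{-\kappa}$, with an extra factor $\log n$ if $\alpha=d/2$. We will use
$$\Psi_1\ge M^{-d/2}\varepsilon^\alpha,\qquad M_c\ge n^{\alpha/d},\qquad V\ge n^{-C}.\tag{6.1}$$
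Part (1) says that $\mathbb E[F_n]=nS-\log V+O(1)$.

### 6.1 Properties of a single component

For $b\in B$, let $b^*_{j(b)}$ be the nearest true vector, with ties broken by index. Put
$$u(b)=\sqrt M\,(b-b^*_{j(b)}),\qquad\rho(b)=|u(b)|,\qquad\hat\rho(x)=\rho(x/M).$$
We identify the hyperplane $\sum_\ell u_\ell=0$ with $\mathbb R^d$. Hoeffding's inequality gives
$$f_b\{|\hat\rho-\rho(b)|>t\}\le f_b\{\sqrt M\,|x/M-b|>t\}\le2Le^{-2t^2/L}.\tag{6.2}$$
Fix $c_0\le1$ so that the closed balls of radius $c_0$ about the $b_j^*$ are disjoint and interior to $B$, and $\varphi$ is positive and $C^1$ on them.

For a function $g$ on $D$, let $\|g\|_m$ be its $L^m(q)$ norm. Put
$$\psi(t)=\frac{t^2}{1+|t|},\qquad\|g\|_\psi^2=\sum_xq\,\psi(g).$$
The function $\psi$ is convex, and $\sqrt\psi$ is subadditive and increasing in $|t|$. Hence $\|\cdot\|_\psi$ is monotone and satisfies the triangle inequality. Also $\|g\|_\psi^2\le\min(\|g\|_1,\|g\|_2^2)$. For a probability distribution $p$ on $D$,
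$$\operatorname{Hel}(p)^2:=\sum_x(\sqrt p-\sqrt q)^2\asymp\|p/q-1\|_\psi^2 .\tag{6.3}$$

**Lemma 6.1.** *(a) Fix $m\ge2$. If $b=b_j^*+u/\sqrt M\in B$ and $|\beta|\le3$, then $\|\partial_u^\beta f_b/q\|_m\le Ce^{C|u|^2}$.*

*(b) If $|u_j|\le c_0$ for all $j$ and $p\ge c\sum_jf_{b_j^*+u_j/\sqrt M}$, then $\|q/p\|_2\le C$.*

*Proof.* Allow $u$ to be complex, within a bounded distance of the given point. The numbers $z_\ell=u_\ell/(\sqrt M b^*_{j\ell})$ are bounded, and $\sum_\ell b^*_{j\ell}z_\ell=0$. Since $|1+z|^m\le1+m\operatorname{Re}z+C|z|^2$ for bounded $z$,
$$\sum_xf_{b_j^*}\,|f_b/f_{b_j^*}|^m=\Big(\sum_\ell b^*_{j\ell}|1+z_\ell|^m\Big)^M\le e^{C|u|^2}.$$
Now $q\ge a_j^*f_{b_j^*}$ and Cauchy's estimates give (a). For real $|u|\le c_0$, the same computation holds with $m=-2$. Together with $q^3/p^2\le C\sum_jf_{b_j^*}^3/f_{b_j^*+u_j/\sqrt M}^2$, this gives (b). ∎

### 6.2 A lower bound for the Hellinger distance

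Put $s=2+14L/\alpha$ and $\eta=1/(2s)$, and define
$$\omega_0(t)=\max(t^2,t^s),\qquad\omega(b)=\min\{\omega_0(\rho(b)),\sqrt n\}.$$
We call $b$ **remote** if $\rho(b)\ge n^\eta$, or equivalently if $\omega(b)=\sqrt n$. We call $b$ **near** if $\rho(b)\le U_0$, where the constant $U_0\ge1$ is chosen in the next proof. Let $B_j$ be the set of near points with $j(b)=j$, and let $B_0$ be the set of points that are not near.

For any probability measure $\nu$ on $B$, put $p_\nu=\int f_b\,d\nu$ and $p_\nu^{\rm near}=\int_{B\setminus B_0}f_b\,d\nu$. Define
$$\delta_1=\sum_{j=1}^r\Big(|\nu(B_j)-a_j^*|+\Big|\int_{B_j}u\,d\nu\Big|\Big),\qquad\delta_2=\int_{B\setminus B_0}\rho^2d\nu,\qquad\delta=\delta_1+\delta_2,$$
$$\Delta(\nu)=\sqrt n\,\Big(\delta_1+\int\omega\,d\nu\Big).$$
We identify $w$ with the measure $\sum_ha_h\delta_{b_h}$ when using this notation. Taylor's formula and Lemma 6.1(a) give
$$\|p_\nu^{\rm near}/q-1\|_m\le C_m\delta\le C_m\varepsilon\Delta(\nu).\tag{6.4}$$

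**Lemma 6.2.** *The constant $U_0$ can be chosen so that $n\operatorname{Hel}(p_\nu)^2\ge c\min\{\Delta(\nu),\Delta(\nu)^2\}$ for every $\nu$.*

*Proof.* Write a polynomial $P$ of degree at most $2r$ on $B$ as a form of degree $2r$. Replace each monomial $b^\beta$ by $\prod_\ell(x_\ell)_{\beta_\ell}/(M)_{2r}$, where $(\cdot)_i$ is the falling factorial. Since $M\ge2r$, this defines a statistic $\hat P$ with
$$\sum_xf_b\hat P=P(b),\qquad|\hat P(x)-P(x/M)|\le C/M .$$
The inequality is the comparison between drawing $2r$ of the $M$ trials without replacement and with replacement.

Let $P_0(b)=\prod_j|b-b_j^*|^2$ and $\Phi_0=M\hat P_0$. Then $MP_0\asymp\rho^2$, so $\Phi_0\ge c\hat\rho^2-C$. Write $\Phi^K$ for the truncation of a statistic $\Phi$ to $[-K,K]$. By (6.2), we can fix $U_0$ and $K_0$ such that
$$f_b\{\hat\rho\ge\rho(b)/2\}\ge\tfrac12,\qquad\sum_xf_b\Phi_0^K\ge1\qquad(b\in B_0,\ K\ge K_0).\tag{6.5}$$

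Values and gradients at $b_1^*,\dots,b_r^*$ can be prescribed arbitrarily by a polynomial of degree at most $2r-1$: use sums of affine multiples of the polynomials $\prod_{i\ne j}|b-b_i^*|^2$. Take the $rL$ polynomials $P$ for which one of these data is $1$ and the others are $0$. Define $\Phi_1,\dots,\Phi_{rL}$ to be $\hat P$ if the nonzero datum is a value, and $\sqrt M\hat P$ if it is a derivative.

For all $i\ge0$ we have $|\Phi_i|\le C(1+\hat\rho^2)$. Hence $\|\Phi_i-\Phi_i^K\|_2\le\|\Phi_i^2\|_2/K\le C/K$. With $v=\sum_x|p_\nu-q|$, inequality (6.4) gives
$$\Big|\sum_x\Phi_i\,(p_\nu^{\rm near}-q)+\int_{B_0}\sum_xf_b\Phi_i^K\,d\nu\Big|\le Kv+\frac{C\delta}K .\tag{6.6}$$
For $i=0$, the first sum is at least $c\delta_2$. For $i\ge1$, it equals $\nu(B_j)-a_j^*$ or a coordinate of $\int_{B_j}u\,d\nu$, up to $O(\delta_2)$. Apply (6.6) at level $K^2$ for $i=0$, and at level $K$ for $i\ge1$. We obtain
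$$\delta_2+\nu(B_0)\le C(K^2v+\delta/K^2),\qquad\delta_1\le C\big(\delta_2+K\nu(B_0)+Kv+\delta/K\big).$$
Thus $\delta\le C(K^3v+\delta/K)$. A large constant $K$ gives $\delta\le Cv\le C\operatorname{Hel}(p_\nu)$.

Finally, let $\Phi(x)=\omega(x/M)$. Then $\|\Phi\|_2\le C$ and $0\le\Phi\le\sqrt n$. By (6.5), $\sum_xf_b\Phi\ge c\,\omega(b)$ on $B_0$. Using $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$, we get
$$c\int_{B_0}\omega\,d\nu\le\sum_x\Phi\,(p_\nu-q)-\sum_x\Phi\,(p^{\rm near}_\nu-q)\le C\operatorname{Hel}(p_\nu)+\sqrt n\operatorname{Hel}(p_\nu)^2 .$$
Since $\omega\le C\rho^2$ at near points, it follows that $\Delta\le C(\sqrt n\operatorname{Hel}+n\operatorname{Hel}^2)$. ∎

### 6.3 Prior volumes

Let $a_{\min}=\min_ja_j^*$ and $c_1=a_{\min}c_0^2/(2H)$. If $\Delta(w)\le c_1\sqrt n$, the heaviest component in $B_j$ has $a_h\ge a_{\min}/(2H)$ and $\rho(b_h)\le c_0$. We call it the $j$-th **anchor**, breaking ties by index. The other $k$ components are called **surplus**.

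On $[0,1]\times B$, define
$$\mu(da\,db)=a^{\alpha-1}\varphi(b)\,da\,db,\qquad\Gamma_R=\{(a,b):a\,\omega(b)\le R\varepsilon\}.$$
If $\Delta(w)\le R$, every component of $w$ lies in $\Gamma_R$.

The $\varphi$-mass of $\{\rho\le t\}$ is at most $Ct^dM^{-d/2}$ for all $t>0$. Therefore every nonincreasing $F\ge0$ satisfies
$$\int F(\rho(b))\varphi(b)\,db\le CM^{-d/2}\int_0^\infty F(t)\,t^{d-1}dt.\tag{6.7}$$
Take $F=\min(1,\varepsilon/\omega_0)^\alpha$. The integral on the right has order
$$\varepsilon^{d/2}+\varepsilon^\alpha\int_{\sqrt\varepsilon}^1t^{d-1-2\alpha}dt+\varepsilon^\alpha\asymp M^{d/2}\Psi_1,$$
and its part over $t\le c_0$ has the same order. A remote point of $\Gamma_R$ has $a\le R/n$. Consequently, for $R\ge1$,
$$\mu(\Gamma_R\cap\{\text{remote}\})\le CR^\alpha\Psi_0,\qquad\mu(\Gamma_R\cap\{\text{not remote}\})\le CR^\alpha\Psi_1.\tag{6.8}$$

**Lemma 6.3.** *(a) For $1\le R\le c_1\sqrt n$ and every measurable $E\subset[0,1]\times B$,*
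$$\Pi(\Delta\le R,\ \text{some surplus component lies in }E)\le CR^CV\,\frac{\mu(E\cap\Gamma_R)}\Psi .$$
*Moreover, $\Pi(\Delta\le R)\le CR^CV$ for all $R\ge1$.*

*(b) There are sets $A_0,A_1\subset\{\Delta\le C\}$ such that all surplus components are remote on $A_0$, and all components are near on $A_1$. They satisfy $\Pi(A_i)\ge cV(\Psi_i/\Psi)^k$, where for $i=0$ we require $M\ge n^{\alpha/(2d)}$. In all cases, $\max_i\Pi(A_i)\ge cV$.*

*Proof.* (a) Fix the indices of the anchors and the values of the surplus components. Each of the $r-1$ free anchor weights is confined to an interval of length $2R\varepsilon$. Given all weights, each anchor location is confined to a ball of radius $CR\varepsilon/\sqrt M$. The factors of the prior density that belong to the anchors are bounded, so the anchors contribute at most $C(R\varepsilon)^{rL-1}M^{-rd/2}$. Integrating the surplus components against $\mu$ and using (6.8) proves both bounds in this range. For $R>c_1\sqrt n$, the last bound follows from $V\ge n^{-C}$.

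(b) For $A_1$, choose the components $h>r$ in
$$\{b\in B_1,\ \rho\le c_0,\ a\le c_1,\ a\rho^2\le\varepsilon\},$$
which has $\mu$-mass at least $c\Psi_1$. For $2\le j\le r$, choose $a_j$ within $\varepsilon$ of $a_j^*$, and $b_j$ within $\varepsilon/\sqrt M$ of $b_j^*$. This determines $a_1\ge a_{\min}/3$. Choose $\sqrt M(b_1-b_1^*)$ within $\varepsilon$ of $-\sum_{h>r}a_hu(b_h)/a_1$, which is $O(\sqrt\varepsilon)$. Then $\Delta\le C$, and the volume is as stated.

For $A_0$, choose the components $h>r$ in $\{b\text{ remote},\ a\le1/n\}$. Choose the others as before, but with $b_1$ within $\varepsilon/\sqrt M$ of $b_1^*$. If $M\ge n^{\alpha/(2d)}$, the points that are not remote have $\varphi$-mass $O((n^{2\eta}/M)^{d/2})=o(1)$. Each surplus component then contributes at least $c\Psi_0$.

Finally, if $\Psi_0\ge\Psi_1$, then $M\ge M_c\ge n^{\alpha/d}$. This gives the last assertion. ∎

### 6.4 The free energy

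Put $Z(A)=\int_A\prod_{i\le n}\{p_w(X_i)/q(X_i)\}\,\Pi(dw)$, and let $Z$ be this integral over all parameters. Let $\mathbb Q$ be the law of $(w,Y^n,X^n)$ when $w$ is drawn from the prior and the labelled data are drawn from the model.

**Lemma 6.4.** *We have $\mathbb E[V/Z]\le C$ and $\mathbb E[(Z/V)^{1/2}]\le C$. Furthermore:*

*(a) If $t\ge0$ and every mixture $\bar p$ of $\{p_w:w\in A\}$ satisfies $n\operatorname{Hel}(\bar p)^2\ge t$, then*
$$\mathbb P(w\in A)\le C(\Pi(A)/V)^{1/3}e^{-t/3}.$$

*(b) $\mathbb P(\Delta(w)>R)\le Ce^{-cR}$ for all $R\ge1$.*

*(c) $\mathbb P(w\in A_i)\ge c\,\Pi(A_i)/V$ for $i=0,1$.*

*(d) Every event $\mathcal E$ determined by $(w,Y^n,X^n)$ satisfies $\mathbb P(\mathcal E)\le n^C\,\mathbb Q(\mathcal E)^{1/2}$.*

*Proof.* For $w\in A_i$, put $g=p_w^{\rm near}/q-1$. Then $-\sum_xqg\le k/n$. By (6.4) and Lemma 6.1(b),
$$\sum_x\frac{q^2}{p_w}\le\sum_xq\Big(1-g+\frac{g^2}{1+g}\Big)\le1+\frac kn+\|g\|_4^2\,\|q/p_w^{\rm near}\|_2\le1+\frac Cn .$$
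When $\Pi(A_i)>0$, Jensen's inequality gives
$$\mathbb E[1/Z(A_i)]\le C/\Pi(A_i).\tag{6.9}$$
By Lemma 6.3(b), $\mathbb E[V/Z]\le C$.

Let $A$ be as in (a). Adding the $i$-th observation multiplies $Z(A)$ by $\bar p(X_i)/q(X_i)$, where $\bar p$ is a mixture over $A$ determined by the earlier observations. The square root of this factor has conditional mean $1-\operatorname{Hel}(\bar p)^2/2$. Hence
$$\mathbb E[Z(A)^{1/2}]\le\Pi(A)^{1/2}e^{-t/2}.\tag{6.10}$$
Part (a) now follows from Hölder's inequality:
$$\mathbb P(w\in A)\le\mathbb E\big[(Z(A)/Z)^{1/3}\big]\le\big(\mathbb E[(Z(A)/V)^{1/2}]\big)^{2/3}\big(\mathbb E[V/Z]\big)^{1/3}.$$

The function $\Delta(\nu)$ is comparable to the maximum of a bounded number of affine functionals of $\nu$. Thus $\{R<\Delta\le2R\}$ is a union of boundedly many sets, on each of which one of these functionals is at least $cR$. This inequality is preserved by mixing. For $R\ge1$, Lemma 6.2 shows that each set satisfies the hypothesis of (a) with $t=cR$, and its prior mass is at most $CR^CV$. Summing (a) over dyadic shells gives (b). Summing (6.10), together with its case $t=0$ on $\{\Delta\le1\}$, gives $\mathbb E[(Z/V)^{1/2}]\le C$.

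For (c), take expectations in
$$1=(Z(A_i)/Z)^{1/4}\,(Z/V)^{1/4}\,(V/Z(A_i))^{1/4},$$
apply Hölder's inequality with exponents $4,2,4$, and use (6.9).

For (d), note that $d\mathbb P/d\mathbb Q=1/Z$. The Cauchy–Schwarz inequality gives $\mathbb P(\mathcal E)^2\le\mathbb Q(\mathcal E)\,\mathbb E[1/Z]$, and $\mathbb E[1/Z]\le C/V\le n^C$. ∎

*Proof of Theorem 5.1(1).* The two moment bounds and Jensen's inequality give $\mathbb E[\log(Z/V)]=O(1)$. Since $\mathbb E[F_n]=nS-\mathbb E[\log Z]$, the claim follows. ∎

### 6.5 Properties of the surplus components

Combine Lemma 6.3(a) with Lemma 6.4(a) for $t=0$ and with Lemma 6.4(b). Letting first $n\to\infty$ and then $R\to\infty$ gives the following rule.

> **(∗)** If $\mu(E_n\cap\Gamma_R)=o(\Psi)$ for every fixed $R$, then with probability tending to one no surplus component lies in $E_n$.

**Lemma 6.5.** *Let $R_n\to\infty$. With probability tending to one, uniformly in $M$, we have $\Delta(w)\le R_n$ and the following.*

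*(a) Every component that is not remote has $\rho\le R_n$ and $a\ge\varepsilon/R_n$.*

*(b) If $\alpha<d/2$, every surplus component has $a\le R_n\varepsilon$.*

*(c) If $\alpha\ge d/2$, every component that is not remote has $\rho\le1/\log n$. If $\alpha>d/2$, it also has $a\ge1/R_n$.*

*(d) A component is unoccupied if and only if it is remote.*

*Proof.* For fixed $R$, the anchors satisfy (a) and (c) on $\{\Delta\le R\}$ when $n$ is large. For the surplus components we apply (∗). Remote points of $\Gamma_R$ violate none of (a)–(c) for large $n$. By (6.7), the other points of $\Gamma_R$ that violate a condition have $\mu$-mass at most $C_RM^{-d/2}$ times the following quantity.

| Violation | Bound |
|---|---|
| $\rho>R_n$ | $\varepsilon^\alpha R_n^{d-s\alpha}$ |
| $a<\varepsilon/R_n$ | $\varepsilon^\alpha\int_0^\infty\min(R_n^{-1},R/\omega_0(t))^\alpha\,t^{d-1}dt$ |
| $a>R_n\varepsilon$, for $\alpha<d/2$ | $\varepsilon^\alpha\int_0^{\sqrt{R/R_n}}t^{d-1-2\alpha}dt$ |
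| $\rho>1/\log n$, for $\alpha\ge d/2$ | $\varepsilon^\alpha(\log n)^{2\alpha-d}\log\log n$ |
| $a<1/R_n$, for $\alpha>d/2$ | $\varepsilon^{d/2}\int_0^{1/R_n}a^{\alpha-1-d/2}da$ |

For a violation of the form $\rho>t_0$, we used (6.7) with $F(t)=\omega_0(\max(t,t_0))^{-\alpha}$. Every entry is $o(M^{d/2}\Psi_1)$, which proves (a)–(c).

For (d), consider two events. The first is that a component with $a_h\ge n^{-2/3}$ is unoccupied. The second is that $\sqrt M|X_i/M-b_{Y_i}|>\log n$ for some $i$. Their $\mathbb Q$-probabilities are at most $He^{-n^{1/3}}$ and $2Ln\,e^{-2(\log n)^2/L}$. By Lemma 6.4(d), their $\mathbb P$-probabilities tend to zero.

By (a) with $R_n=\log n$, every component that is not remote is therefore occupied. Also, $\max_i\hat\rho(X_i)\le\log n$ with probability tending to one, by (6.2). Every occupied component then has $\rho\le2\log n<n^\eta$. ∎

*Proof of Theorem 5.1(3) and (4).* If $M/M_c\to\infty$, then $\Psi_1=o(\Psi)$. By (6.8) and (∗), all $k$ surplus components are remote with probability tending to one. Lemma 6.5(d) gives $\mathbb P(N_n=r)\to1$. If $M/M_c\to0$, then $\Psi_0=o(\Psi)$, and the same argument gives $\mathbb P(N_n=H)\to1$.

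Conversely, suppose that $M/M_c$ is bounded above along a subsequence. Lemmas 6.3(b) and 6.4(c) give $\mathbb P(w\in A_1)\ge c$ there, so $\mathbb P(N_n=H)\ge c-o(1)$. If $M/M_c$ is bounded away from zero along a subsequence, the set $A_0$ gives $\mathbb P(N_n=r)\ge c-o(1)$ there. This proves both equivalences.

The true partition has at most $r$ blocks, so its recovery requires $M/M_c\to\infty$. Suppose that this holds. With probability tending to one, the occupied components are the $r$ anchors, and each $X_i/M$ is within $\log n/\sqrt M=o(1)$ of both $b_{Y_i}$ and its own true vector. The $j$-th anchor is within $c_0/\sqrt M$ of $b_j^*$, so the two partitions agree.

Given $(X^n,Y^n)$, the mixing ratio of an unoccupied component has the law $\mathrm{Beta}(\alpha,n+(H-1)\alpha)$. This proves the first assertion of (4). The others follow from Lemma 6.5(a)–(c), because $R_n\to\infty$ is arbitrary. ∎

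### 6.6 The posterior tail of the Hellinger distance

A bound on $\Delta$ does not bound $n\operatorname{Hel}^2$, because some components may be neither near nor remote. The next lemma controls them.

**Lemma 6.6.** *For all $t>0$, $\ \mathbb P\big(n\|p_w/q-1\|_\psi^2>t\big)\le Ce^{-ct^{1/4}}$.*

*Proof.* **Step 1.** For $U\ge1$, we partition $\{U\le\rho<2U\}$ into at most $CU^{4L}$ cells such that
$$\|(f_{b'}-3f_b)_+/q\|_2\le C\quad\text{whenever $b,b'$ lie in one cell}.\tag{6.11}$$
By the Cauchy–Schwarz inequality and Lemma 6.1(a), the square of the left side is at most
$$\|f_{b'}/q\|_3^{3/2}\,f_{b'}\{f_{b'}>3f_b\}^{1/2}\le Ce^{CU^2}f_{b'}\{f_{b'}>3f_b\}^{1/2}.$$
It suffices to make the last probability at most $e^{-KU^2}$ for a prescribed constant $K$.

Suppose $U\le c_0\sqrt M/2$. Then all coordinates of $b,b'$ are bounded below. Use $O((U^2/c_2)^d)$ cells of diameter at most $c_2/(U\sqrt M)$. Under $f_{b'}$, the variable $\log(f_{b'}/f_b)$ has mean at most $Cc_2^2$, and it is a sum of $M$ independent terms bounded by $Cc_2/(U\sqrt M)$. For small $c_2$, Hoeffding's inequality bounds the probability by $e^{-cU^2/c_2^2}$, as required.

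Otherwise we may assume $c_0\sqrt M/2<U\le2\sqrt M$. Cut each coordinate interval $[0,1]$ at the points $e^{-i/M}$, $1\le i\le K'M^2$. This gives $O(U^{4L})$ cells. Within a cell, each ratio $b'_\ell/b_\ell$ is at most $e^{1/M}$, unless $b'_\ell\le e^{-K'M}$. Hence $f_{b'}(x)\le3f_b(x)$ unless $x_\ell>0$ for a coordinate of the latter kind. That event has probability at most $LMe^{-K'M}$, which suffices for a large constant $K'$.

**Step 2.** We may assume that $t$ exceeds a large constant and that $t\le2n$. Put $R=t^{1/4}$. By Lemma 6.4(b), we may restrict to $\Delta\le R$. By (6.4) and the triangle inequality, the event in the lemma then forces some surplus component into
$$E=\{(a,b)\in\Gamma_R:\ b\in B_0,\ n\|af_b/q\|_\psi^2\ge ct\}.$$
On $E$ we have $na\ge ct>R$. Thus $b$ is not remote, and $a\le R\varepsilon\rho^{-s}$.

Divide $E$ into pieces $E'$ by specifying a shell $U\le\rho<2U$ with $U\in\{1,2,4,\dots\}$, a cell from Step 1, and an interval $a_0/2<a\le a_0$ with $a_0=2^{-l}R\varepsilon U^{-s}$, $l\ge0$. By (6.1),
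$$\mu(E')/\Psi\le CR^\alpha2^{-l\alpha}U^{d-s\alpha}.$$

Fix $(a',b')$ in a nonempty piece $E'$. Let $A$ be the set of $w$ with $\Delta\le R$ that have a component $(a,b)\in E'$. On $A$ we have $p_w\ge p_w^{\rm near}+a'f_b/2$. By (6.4), (6.11) and $a'\le R\varepsilon$,
$$\frac{p_w}q-1\ge\frac{a'f_{b'}}{6q}-e_w,\qquad\|e_w\|_2\le CR\varepsilon .$$
An inequality of this form is preserved by mixing over $A$. Therefore every mixture $\bar p$ over $A$ satisfies
$$\|\bar p/q-1\|_\psi\ge(c\sqrt t-CR)\,\varepsilon\ge c'\sqrt t\,\varepsilon .$$
By (6.3) and Lemmas 6.3(a) and 6.4(a),
$$\mathbb P(w\in A)\le CR^C\,2^{-l\alpha/3}\,U^{(d-s\alpha)/3}e^{-ct}.$$
Since $(s\alpha-d)/3>4L$, the sum over all pieces is at most $CR^Ce^{-ct}$. ∎

### 6.7 A scaling vector field

We construct a vector field $\xi$ with $\xi p_w\approx p_w-q$ on the region where the posterior concentrates. From now on, $R=\log\log\log n$ and $\Lambda=R^2$. Let $k_0(w)$ be the number of remote components.

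Consider the ordered partitions $I=(I_0,\dots,I_r)$ of $\{1,\dots,H\}$ in which $I_1,\dots,I_r$ are nonempty. If $\alpha<d/2$, we require these $r$ blocks to be singletons. For $j\ge1$ and $h\in I_j$, put
$$\bar a_j=\sum_{h\in I_j}a_h,\qquad\pi_h=\frac{a_h}{\bar a_j},\qquad u_h=\sqrt M(b_h-b_j^*),\qquad\bar u_j=\sum_{h\in I_j}\pi_hu_h .$$
Let $W_I(t)$ be the set of $w$ that satisfy the following two conditions.

- For each $h\in I_0$, either $b_h$ is remote, or $\alpha<d/2$ and $\rho(b_h)\le R$.
- Each of the following functions is at most $t$:

$$\begin{gathered}\frac{|\bar a_j-a_j^*|}{\Lambda\varepsilon},\quad\frac{|\bar u_j|}{\Lambda\varepsilon}\quad(j\ge1);\qquad\frac{a_h|u_h|^2}{\Lambda\varepsilon},\quad|u_h|\log n\quad(h\notin I_0);\\ \frac{na_h}\Lambda\quad(h\in I_0\text{ remote});\qquad\frac{a_h}{\Lambda\varepsilon}\quad(h\in I_0\text{ not remote}).\end{gathered}\tag{6.12}$$

The sets $W_I(2)$ are disjoint. Indeed, $I_0$ consists of the components of small weight if $\alpha<d/2$, and of the remote components otherwise. The remaining blocks are determined by location.

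By Lemma 6.5, $w\in\bigcup_IW_I(1)$ with probability tending to one. To see this, let $I_j$ consist of the $j$-th anchor if $\alpha<d/2$, and of all components in $B_j$ otherwise.

On $W_I(2)$, define $\xi$ by
$$\xi a_h=a_h,\quad\xi b_h=0\qquad(h\in I_0),$$
$$\xi\bar a_j=\bar a_j-a_j^*,\quad\xi\pi_h=0,\quad\xi u_h=\tfrac12(u_h+\bar u_j)\qquad(h\in I_j,\ j\ge1).$$
This field is tangent to $\sum_ha_h=1$, and $\xi\bar u_j=\bar u_j$.

Take a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[3/2,\infty)$. On $W_I(2)$, let $\chi$ be the product of the values of $\chi_0$ at the functions (6.12). Put $\chi=0$ elsewhere. Each function in (6.12) has a bounded derivative along $\xi$. Hence $|\xi\chi|\le C$, and on $\bigcup_IW_I(1)$ we have $\chi=1$ and $\xi\chi=0$.

**Lemma 6.7.** *Write $p_w/q-1=\gamma_w+\sigma_w$, where $\sigma_w=\sum_{h\ \mathrm{remote}}a_hf_{b_h}/q$. Uniformly on $\bigcup_IW_I(2)$:*

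*(a) $\|\gamma_w\|_3^3=o(1/n)$ and $\|(\xi p_w-p_w+q)/q\|_2^2=o(1/n)$;*

*(b) $|\xi p_w|\le CMp_w$;*

*(c) the divergence of $\xi$ with respect to $\Pi$ is*
$$\operatorname{div}\xi=rL-1+\alpha k_0+2\kappa(k-k_0)+o(1).$$

*Proof.* (a) Put $m_j=\sum_{h\in I_j}\pi_hf_{b_h}$. Let $f'$ and $f''$ be the derivatives of $f_{b_j^*+u/\sqrt M}$ at $u=0$. By Taylor's formula, both $m_j-f_{b_j^*}$ and $\xi m_j$ equal
$$f'[\bar u_j]+\frac12\sum_{h\in I_j}\pi_hf''[u_h,u_h]$$
up to remainders. After division by $q$, Lemma 6.1(a) bounds the displayed term in $L^3(q)$ by $C\Lambda\varepsilon$. It bounds the remainders by
$$C\Big(|\bar u_j|^2+\max_h|u_h|\sum_h\pi_h|u_h|^2\Big)\le C\Big(\Lambda^2\varepsilon^2+\frac{\Lambda\varepsilon}{\log n}\Big)=o(\varepsilon).$$
Including the components of $I_0$ that are not remote, we get $\|\gamma_w\|_3\le C\Lambda e^{CR^2}\varepsilon$. This proves the first assertion. In the second, the terms from $I_0$ cancel exactly, leaving
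$$\xi p_w-p_w+q=\sum_{j=1}^r\big\{\bar a_j\,\xi m_j-a_j^*(m_j-f_{b_j^*})\big\}.$$
The assertion follows because $|\bar a_j-a_j^*|\le2\Lambda\varepsilon$.

(b) We have $|\xi a_h|\le Ca_h$. The vectors $b_h$ that move have coordinates bounded below, so $|\xi\log f_{b_h}|\le CM$.

(c) Use the coordinates $(a_h)_{h\in I_0}$, $\bar a_1,\dots,\bar a_{r-1}$, the free proportions $\pi_h$, and the $b_h$. In them the prior density is proportional to
$$\prod_{h\in I_0}a_h^{\alpha-1}\prod_{j=1}^r\bar a_j^{\alpha|I_j|-1}\prod_{h\notin I_0}\pi_h^{\alpha-1}\prod_h\varphi(b_h).$$
Each $h\in I_0$ contributes $\alpha$ to the divergence. The $\bar a_j$ together contribute $r-1+o(1)$. Each location with $h\notin I_0$ contributes $d(1+\pi_h)/2+o(1)$. The total is
$$rL-1+\alpha|I_0|+\tfrac d2(k-|I_0|)+o(1).$$
If $\alpha<d/2$, then $|I_0|=k$ and $\alpha=2\kappa$. Otherwise $|I_0|=k_0$ and $d/2=2\kappa$. ∎

### 6.8 The generalization error

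*Proof of Theorem 5.1(2).* Define
$$g=\frac{\hat p}q-1,\qquad z=\frac{\langle\chi\,\xi p_w\rangle_n}q,$$
$$\gamma=\langle\chi\gamma_w\rangle_n,\qquad\sigma=\langle\chi\sigma_w\rangle_n,\qquad\zeta=\langle(1-\chi)(p_w/q-1)\rangle_n .$$
We regard these as random variables by evaluating them at a new observation $X_{n+1}\sim q$. Then $g=\gamma+\sigma+\zeta$, $\ \mathbb E[g]=\mathbb E[z]=0$, and
$$\mathbb E[G_n]=\mathbb E[g-\log(1+g)].$$
By Lemma 6.6, the variable $n\|p_w/q-1\|_\psi^2$ has a bounded second moment. Also $\mathbb P(\chi\ne1)\to0$. Jensen's inequality and Lemma 6.7(a) therefore give
$$\mathbb E\psi(g)=O(1/n),\qquad\mathbb E\psi(\zeta)+\mathbb E\psi(z-g)+\mathbb E|\gamma|^3=o(1/n).\tag{6.13}$$

**Step 1: partial integration.** Let $\mathcal L=\prod_{i\le n+1}p_w(X_i)$. Then
$$\int\{\xi(\chi\mathcal L)+\chi\mathcal L\operatorname{div}\xi\}\,d\Pi=0 .$$
There is no boundary term. The field does not move the $\pi_h$ or the $b_h$ with $h\in I_0$. Its flux through a face $a_h=0$, $h\in I_0$, contains the factor $a_h^\alpha$. The cutoff vanishes at the remaining boundaries.

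Divide by $Z_{n+1}$ and take expectations. The $n+1$ terms of $\xi\mathcal L$ give equal expectations, and the last one gives $z/(1+g)$. Since $\mathbb E[z]=0$,
$$\mathbb E\langle\xi\chi+\chi\operatorname{div}\xi\rangle_{n+1}=-(n+1)\,\mathbb E\frac z{1+g}=(n+1)\,\mathbb E\frac{zg}{1+g}.$$

Given $X_{n+1}=x$, the $L^1$ distance between the two consecutive posteriors is $\langle|p_w(x)/\hat p(x)-1|\rangle_n\le2$. Its $q$-mean is at most
$$\Big\langle\sum_x|p_w-\hat p|\Big\rangle_n+2\sum_x|\hat p-q|\le4\Big\langle\sum_x|p_w-q|\Big\rangle_n .$$
The expectation of this bound tends to zero by Lemma 6.6. Since $\xi\chi+\chi\operatorname{div}\xi$ is bounded, we may replace $\langle\cdot\rangle_{n+1}$ by $\langle\cdot\rangle_n$. Lemma 6.7(c) then yields
$$n\,\mathbb E\frac{zg}{1+g}=rL-1+\alpha\,\mathbb E[k_0]+2\kappa\,\mathbb E[k-k_0]+o(1).\tag{6.14}$$

**Step 2: the remote components.** We have $n\mathbb E[\sigma]=\mathbb E[\chi\,n\sum_{\rm remote}a_h]$. By Lemma 6.5(d), the variable inside this expectation equals $n\sum_{\rm unoccupied}a_h$ with probability tending to one. Both variables have bounded second moments. The first is at most $\Delta(w)$, and the terms of the second have the beta laws given in Section 6.5. The second has mean $\alpha n\,\mathbb E[H-N_n]/(n+H\alpha)$. Hence
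$$n\,\mathbb E[\sigma]=\alpha\,\mathbb E[k_0]+o(1),\qquad\mathbb E[k_0]=\mathbb E[H-N_n]+o(1).\tag{6.15}$$

Let $D'=\{x:\hat\rho(x)\le n^\eta/2\}$. Applying the Cauchy–Schwarz inequality on $D'$ and on its complement, and then (6.2), gives
$$\mathbb E\sqrt\sigma\le\sup_{b\ \rm remote}f_b(D')^{1/2}+q(D\setminus D')^{1/2}=o(1/n).\tag{6.16}$$

**Step 3: comparison with the logarithm.** Put
$$J=2\{g-\log(1+g)\}-\frac{zg}{1+g}-\sigma .$$
We show that $\mathbb E|J|=o(1/n)$.

First consider the event $g<-1/2$. We have $-g\le\langle|p_w^{\rm near}/q-1|\rangle_n$. By (6.4) and Lemma 6.4(b), this event has probability $O(\varepsilon^m)$ for every fixed $m$. On it, $\sigma\le1+g\le1$, and $|zg/(1+g)|\le CM$ by Lemma 6.7(b). Restricting every $b_h$ to the $c_0$-ball about $b_1^*$ shows that
$$1+g\ge\hat p(X_{n+1})\ge Z_{n+1}\ge e^{-CM(n+1)} .$$
Thus $|J|\le n^C$ on this event, and its contribution is $o(1/n)$.

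Now let $g\ge-1/2$. Define
$$\theta(t)=2\{t-\log(1+t)\}-\frac{t^2}{1+t},\qquad\text{so that}\qquad\theta'(t)=\frac{t^2}{(1+t)^2}.$$
Then
$$J=(g-z)\frac g{1+g}+\{\theta(g)-\theta(\sigma)\}+\{\theta(\sigma)-\sigma\}.$$
Since $|g/(1+g)|\le2\min(1,|g|)$, the first term has absolute value at most
$$C\Big\{\psi(g-z)+\sqrt{\psi(g-z)\,\psi(g)}\Big\}.$$
With $v=\gamma+\zeta$, the mean value theorem bounds the second term by
$$C|v|\min(1,\sigma^2+v^2)\le C\{|v|\min(1,v^2)+\min(1,\sigma^2)\}\le C\{|\gamma|^3+\psi(\zeta)+\sqrt\sigma\}.$$
For the third term, $0\le\sigma-\theta(\sigma)\le2\log(1+\sigma)\le2\sqrt\sigma$. By (6.13) and (6.16), all three bounds have expectation $o(1/n)$.

Combining $\mathbb E|J|=o(1/n)$ with (6.14) and (6.15), we obtain
$$2n\,\mathbb E[G_n]=rL-1+2\alpha\,\mathbb E[H-N_n]+2\kappa\,\mathbb E[N_n-r]+o(1).$$
This completes the proof of Theorem 5.1. ∎

## 7 Phase transition due to the hyperparameter and the number of trials

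Let $M=\lceil n^\tau\rceil$ with $\tau>0$. Theorem 5.1(1) gives
$$\frac{\mathbb E[F_n]-nS}{\log n}\longrightarrow\frac{rL-1+rd\tau}2+k\min\Big\{\alpha,\ \frac\alpha2+\frac{d\tau}2,\ \frac d4+\frac{d\tau}2\Big\}.$$
The three terms in the minimum describe three states of a surplus component. It may lie anywhere if its mixing ratio is of order $1/n$. It may have a mixing ratio of order $n^{-1/2}$ if it lies within about $M^{-1/2}$ of a true vector. It may have a mixing ratio of order one if it lies within about $M^{-1/2}n^{-1/4}$ of a true vector.

| Phase | Region | Surplus mixing ratios | $N_n$ | $\lim n\,\mathbb E[G_n]-\frac{rL-1}2$ |
|---|---|---|---|---|
| unoccupied | $\alpha<\min\{d\tau,\ d(1+2\tau)/4\}$ | $n^{-1}$ | $r$ | $k\alpha$ |
| light | $d\tau<\alpha<d/2$ | $n^{-1/2}$ | $H$ | $k\alpha/2$ |
| merged | $\alpha>\max\{d/2,\ d(1+2\tau)/4\}$ | $1$ | $H$ | $kd/4$ |

The light and merged phases continue the two phases of [1] and [5]. For $\tau<1/2$ there are two critical points, $\alpha=d\tau$ and $\alpha=d/2$. They meet at the **triple point** $(\alpha,\tau)=(d/2,1/2)$. For $\tau>1/2$, the value $(L-1)/2$ is no longer critical, and the only critical point is $\alpha=d(1+2\tau)/4$.

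The generalization coefficient is continuous between the light and merged phases. It jumps down by $kd\tau/2$ when $\alpha$ increases out of the unoccupied phase. In contrast to the case of fixed $M$, it is therefore neither continuous nor monotone in $\alpha$.

The threshold for exact clustering comes from the posterior and not from a lack of information in the data. By (6.2), linking observations whose frequency vectors are within $(\log n/M)^{1/4}$ recovers the true partition as soon as $M/\log n\to\infty$. A posterior draw needs $M\gg M_c$, which means $M\gg n^{3/2}$ for a binomial mixture with $\alpha=1$. By (5.1), whenever a posterior draw recovers the partition, each surplus component adds $\alpha/n$ to the mean generalization error. This is at least twice the fixed-$M$ value $\kappa/n$.

## 8 Conclusions

We determined the free energy and the generalization error of overfitted multinomial mixtures uniformly over $2r\le M\le n^T$. The learning curve for a fixed number of trials remains valid exactly when $M/M_c\to0$. When $M/M_c\to\infty$, the surplus components are unoccupied, the clustering is exact, and the generalization coefficient is larger.

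Our constants depend on the number $L$ of categories and on the distance of the true vectors from the boundary of the simplex. Growing $L$, and true vectors with zero entries, are left for future study.

## References

[1] T. Watanabe and S. Watanabe. Asymptotic behavior of Bayesian generalization error in multinomial mixtures. arXiv:2203.06884, 2022.

[2] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[3] K. Yamazaki. Asymptotic accuracy of Bayes estimation for latent variables with redundancy. arXiv:1205.3234.

[4] K. Sato and S. Watanabe. Bayesian generalization error of Poisson mixture and simplex Vandermonde matrix type singularity. arXiv:1912.13289.

[5] J. Rousseau and K. Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Stat. Soc. B*, 73, 2011.

[6] F. Ascolani. Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109, 2026.

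[7] L. Alamichel, D. Bystrova, J. Arbel and G. Kon Kam King. Bayesian mixture models (in)consistency for the number of clusters. arXiv:2210.14201.

[8] J. W. Miller and M. T. Harrison. Inconsistency of Pitman–Yor process mixtures for the number of components. *J. Mach. Learn. Res.*, 15, 2014.

[9] Y. Wei and X. Nguyen. Convergence of de Finetti's mixing measure in latent structure models for observed exchangeable sequences. *Ann. Statist.*, 50, 2022. arXiv:2004.05542.

[10] J. Chen. Optimal rate of convergence for finite mixture models. *Ann. Statist.*, 23, 1995.

[11] E. Gassiat and R. van Handel. The local geometry of finite mixtures. *Trans. Amer. Math. Soc.*, 366, 2014.

[12] R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*, 47, 2019.

[13] S. Walker. New approaches to Bayesian consistency. *Ann. Statist.*, 32, 2004.

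[14] S. Watanabe. Equations of states in singular statistical estimation. *Neural Networks*, 23, 2010.

[15] S. Richardson and P. J. Green. On Bayesian analysis of mixtures with an unknown number of components (with discussion). *J. R. Stat. Soc. B*, 59, 1997.
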